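\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,stmaryrd,xspace}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\Set}{\mathtt{Set}}
\newcommand{\Type}{\mathtt{Type}}
\newcommand{\emp}{\mathtt{empty}}
\newcommand{\unit}{\mathtt{unit}}
\newcommand{\bool}{\mathtt{bool}}
\newcommand{\nat}{\mathtt{nat}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\refl}{\mathtt{refl}}
\newcommand{\pkg}{\mathtt{pkg}}
\newcommand{\Guard}{\mathtt{Guard}}
\newcommand{\Client}{\mathtt{Client}}
\newcommand{\Ex}{\mathtt{Ex}}
\newcommand{\psum}{\mathtt{sum}}
\newcommand{\glue}{\mathtt{glue}}
\newcommand{\core}{\mathtt{core}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\at}{\mathtt{at}}
\newcommand{\FT}{\mathsf{FT}}
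\newcommand{\RC}{\mathsf{RC}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\qq}[1]{\ulcorner #1\urcorner}
\newcommand{\up}{{\uparrow}}
\def\coq{\textsf{Coq}\xspace}
\def\cicr{$\text{\textsf{CIC}}_{\text{\textsf{ref}}}$\xspace}

\title{Strong Elimination in the Refined Calculus of Inductive
Constructions: Free Theorems and the Axiom of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The abstraction theorem of the Refined Calculus of Inductive
  Constructions allows strong elimination only over small inductive
  definitions. Without this restriction, we construct a program, one
  copy per universe level, whose free theorems are together equivalent
  to the relational axiom of choice. At predicative System~F types, free
  theorems of axiom-free programs need no axiom at rank~1. Over
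  classical extensional logic with unique choice, those of rank~2 imply
  countable choice, and they are equivalent to full choice if programs
  may use function extensionality. The same logic refutes a free theorem
  at a type of System~F$_\omega$.
\end{abstract}

\section{Introduction}

Relational parametricity~\cite{Reynolds83} attaches a relation $\tr{T}$
to each type $T$. The proposition $\tr{T}\,t\,t$ is the \emph{free
theorem}~\cite{Wadler89} of a program $t:T$. Bernardy \emph{et
al.}~\cite{BJP12} derive free theorems for dependent types, using
relations that are themselves families of types. Keller and
Lasson~\cite{KL12a,KL12b} obtain ordinary relations, valued in $\Prop$,
by passing to a refinement \cicr of the calculus underlying \coq.

Their abstraction theorem has one restriction: a type may be computed by
case analysis only on a \emph{small} inductive definition. A program
therefore cannot project the carrier out of a packaged structure. They
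observe that the translation of such a projection is
ill-typed~\cite[Sect.~4.4]{KL12b}. Anand and Morrisett~\cite{AM17} keep
relations in $\Prop$ only for propositions and the lowest universe, and
Sterling and Harper~\cite{SH21} treat the strong sums of module
languages with proof-relevant relations. These works explain why the
usual \emph{proof} of a free theorem breaks down. The \emph{statement}
still makes sense when the projection is hidden inside a program with an
ordinary polymorphic type, and it might have another proof. We know of
no earlier lower bound on what such a proof must assume.

In this paper, we show that it must in general assume the axiom of
choice. Let $\Cl$ denote classical extensional logic with unique choice.
We prove the following.
\begin{itemize}
\item There is an axiom-free program, one copy per universe level, whose
  free theorems are together equivalent to relational choice. Its type
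  contains one equation, and the equivalence uses no axiom
  (Theorem~\ref{thm:glue}).
\item Over $\Cl$, the free theorem of an axiom-free program with a
  predicative System~F type of rank~2 implies countable choice. If
  programs may use function extensionality, the free theorems of rank~2
  imply full choice (Theorem~\ref{thm:rank2}).
\item $\Cl$ refutes the free theorem of an axiom-free program whose type
  has one quantifier over type operators (Theorem~\ref{thm:omega}).
\end{itemize}
A routine comparison with the translation of~\cite{BJP12} gives the
corresponding upper bounds: rank~1 needs no choice, and $\Cl$ with
choice suffices at all predicative System~F types
(Theorem~\ref{thm:upper}).

The lower bounds concern the propositions $\tr{T}\,t\,t$ themselves, and
the types $T$ involved mention only small inductive definitions. They
therefore hold however one translates the other inductive definitions
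and their eliminations.

\section{\cicr with Full Strong Elimination}

The sorts of \cicr are $\Prop$, $\Set_j$ and $\Type_{j+1}$ for
$j\in\mathbb{N}$, with $\Prop:\Type_1$ and $\Set_j,\Type_j:\Type_{j+1}$.
Both hierarchies are cumulative, and $\Prop$ is impredicative. A product
whose codomain is not a proposition lies in the hierarchy of its
codomain, at the larger of the two levels; a propositional domain does
not raise the level. Inductive types live in $\Prop$ or $\Set_j$, and we
use fixpoints only through the usual recursors. The complete rules are
in~\cite{KL12a,KL12b}.

An inductive definition is \emph{small} if the arguments of its
constructors have types of sort $\Prop$ or $\Set_j$. \emph{We allow
strong elimination over every inductive type in $\Set_j$}, small or not,
both in programs and in proofs. Elimination from $\Prop$ to other sorts
remains limited to empty and singleton definitions, such as equality. In
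particular, a record whose fields are types or relations lives in some
$\Set_j$ and has all its projections.

We use the types $\emp$, $\unit$ (with element $\star$), $\bool$,
$\nat$, and dependent sums. Transport along $h:a=b$ is written $h_*$.
The proposition $\|A\|$ says that $A$ is inhabited, and $\up P:\Set_0$
is the record containing a proof of $P:\Prop$. The record
$\Omega:\Set_1$ contains a proposition. Its constructor is written
$\qq{\cdot}$, its projection is left implicit, and $\top$ is
$\qq{\mathtt{True}}$.

\begin{dfn}[Choice]
  Let $A:\Set_j$, $B:A\to\Set_j$ and $P,Q:\forall a.\,B\,a\to\Prop$. We
  call $P$ \emph{total} if $\forall a.\exists x.\,P\,a\,x$. We say that
  $Q$ \emph{selects from} $P$ if $Q$ is total and
  $$\forall a\,x\,y.\ Q\,a\,x\to Q\,a\,y\to P\,a\,x\wedge x=y.$$
  \emph{Relational choice} $\RC_j$ states that, for all such $A$ and $B$
  and every total $P$, some $Q$ selects from $P$. \emph{Countable
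  choice} at level $j$ is the case $A=\nat$. We write $\AC$ for the
  schema of all the $\RC_j$.
\end{dfn}

The theory $\Cl$ consists of function extensionality for all products
(FE), propositional extensionality (PE), proof irrelevance (PI),
excluded middle, and unique choice: if $Q$ is total and single-valued,
then $\exists f.\forall a.\,Q\,a\,(f\,a)$. We use three standard
consequences.
\begin{enumerate}
\item[(C1)] For every $D:\Set_j$ there exists $\delta:D\to D\to\bool$
  deciding equality, by excluded middle and unique choice.
\item[(C2)] To prove choice over a given $A$, it suffices to treat
  constant families $B$. Indeed one can select a pair $(b,x):\Sigma
  b.\,B\,b$ with $b=a\wedge P\,b\,x$, and PI turns $(a,x)=(a,y)$ into
  $x=y$.
\item[(C3)] $\AC$ and unique choice give $(\forall
  a.\,\|B\,a\|)\to\|\forall a.\,B\,a\|$.
\end{enumerate}

An \emph{axiom-free program} is a closed term whose type has sort
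$\Set_j$. An \emph{extensional program} may in addition use FE for
products of sort $\Set_j$. The \emph{F-types} are
$$\tau\ :=\ X\mid\emp\mid\bool\mid\nat\mid\tau\to\tau\mid\forall
X:\Set_j.\,\tau.$$
Those of rank $0$ have no quantifier. Those of rank at most $r+1$ are
generated from those of rank at most $r$ by $\forall X:\Set_j.\,\tau$,
and by $\sigma\to\tau$ with $\sigma$ of rank at most $r$.

\section{Parametricity}

We recall the clauses of the translation of~\cite{KL12a} that we need.
Each variable $x$ has a copy $x'$ and a witness $x_R$, and
\begin{align*}
  \tr{s}\,X\,X' &= X\to X'\to\hat s\\
  \tr{x} &= x_R\\
  \tr{A\,B} &= \tr{A}\,B\,B'\,\tr{B}\\
  \tr{\forall x:A.B}\,f\,f' &= \forall x\,x'\,(x_R:\tr{A}\,x\,x').\\
  &\qquad\tr{B}\,(f\,x)\,(f'\,x')
\end{align*}
where $\hat s=\Prop$ if $s$ is $\Prop$ or $\Set_j$, and $\hat s=s$
otherwise. An inductive type is sent to the inductive relation generated
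by the translations of its constructors. Thus $\tr{\bool}$ and
$\tr{\nat}$ are equivalent to equality. Given $a_R:A_R\,a\,a'$ and
$b_R:A_R\,b\,b'$, the proposition $\tr{a=b}\,h\,h'$ has a single
constructor, for which
\begin{equation}\label{eq:eq}
  (b,b',b_R,h,h')\quad\text{is}\quad(a,a',a_R,\refl,\refl).
\end{equation}
We write $x\sim x'$ for $\tr{A}\,x\,x'$ when $A$ and the relations on
its variables are clear, and call $x$ the left and $x'$ the right value.

\begin{dfn}[Free theorem]
  For a program $t$ of closed type $T$, $\FT(t)$ is the proposition
  $\tr{T}\,t\,t$.
\end{dfn}

Let $(\cdot)^\circ$ be the same translation with $\hat s=s$ for all
sorts. This is the translation of Bernardy \emph{et al.}~\cite{BJP12},
whose abstraction theorem reads
\begin{equation}\label{eq:bjp}
  \Gamma\vdash t:T\quad\text{implies}\quad
  \Gamma^\circ\vdash t^\circ:T^\circ\,t\,t'.
\end{equation}
It needs no smallness restriction. The inductive $I^\circ$ has the same
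sort and number of constructors as $I$, and its constructor arguments
have the same sorts, so every elimination allowed on $I$ is allowed on
$I^\circ$.

\begin{thm}[Upper bounds]\label{thm:upper}
  Let $t$ be an extensional program of closed F-type $T$.
  \begin{enumerate}
  \item If $T$ has rank at most $1$, then $\Cl$ proves $\FT(t)$. If
    moreover $t$ is axiom-free, no axiom is needed.
  \item Whatever the rank of $T$, $\Cl+\AC$ proves $\FT(t)$.
  \end{enumerate}
\end{thm}

\begin{proof}
  We first obtain an inhabitant of $T^\circ\,t\,t$. If $t$ is
  axiom-free, this is~\eqref{eq:bjp}. Otherwise we must show in $\Cl$
  that FE is related to itself by $(\cdot)^\circ$. When $b$ is $a$ and
  $b'$ is $a'$, the proposition $(a=b)^\circ\,h\,h'$ is equivalent to
  $a_R=b_R$, by~\eqref{eq:eq} and PI. Now take functions $f,g,f',g'$,
  witnesses $f_R,g_R$, and related proofs of the two pointwise
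  equalities. We generalize and eliminate the equations $f=g$ and
  $f'=g'$ produced by FE. The hypothesis then says that $f_R$ and $g_R$
  agree pointwise, and the goal says that $f_R=g_R$. This follows by FE.

  1) Call two relations \emph{interderivable} if there are functions in
  both directions at each pair of arguments. Any $X_R$ valued in $\Prop$
  is interderivable with $\lambda x\,x'.\,\up(X_R\,x\,x')$, which we use
  as $X^\circ$. At base types both translations are interderivable with
  equality, and arrows preserve interderivability. So $\sigma^\circ$ and
  $\tr{\sigma}$ are interderivable at rank $0$. By induction on $\tau$
  of rank at most $1$ we get $\tau^\circ\,x\,x'\to\tr{\tau}\,x\,x'$,
  instantiating each quantifier as above.

  2) We show $\|\tau^\circ\,x\,x'\|\leftrightarrow\tr{\tau}\,x\,x'$ by
  induction on $\tau$, assuming it for the free variables. Base types
  are as before.

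  For $\sigma\to\tau$, the direction from left to right follows from the
  induction hypotheses. Conversely, let $f\sim f'$. Then
  $\|\tau^\circ\,(f\,x)\,(f'\,x')\|$ holds for each triple
  $(x,x',r:\sigma^\circ\,x\,x')$, and we apply (C3) to the type of these
  triples.

  For $\forall X.\tau$, from left to right, we instantiate $X^\circ$ as
  in~1). Conversely, given $(X,X',X^\circ)$, take
  $X_R\,x\,x':=\|X^\circ\,x\,x'\|$. This gives
  $\|\tau^\circ\,(f\,X)\,(f'\,X')\|$, and we apply (C3) to the record
  type of these triples.
\end{proof}

The use of choice to commute $\|\cdot\|$ with products is
standard~\cite[Sect.~3.8]{HoTT}. We now show that no other proof can
avoid choice.

\section{A Free Theorem for Choice}

Fix a level $i$, and write $\Set$ for $\Set_i$ and $\Set^+$ for
$\Set_{i+1}$. For $C:\Set^+$, let $\pkg\,C:\Set^+$ be the record of
\emph{packages} $p=\langle|p|,e_p,n_p\rangle$, where $|p|:\Set$ and
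$$e_p:|p|\to|p|\to C,\qquad n_p:(|p|\to C)\to C.$$
One may think of a type with an equality test and a quantifier, both
valued in $C$. This record is not small. Our programs form the disjoint
sum of a family of packages.

\begin{dfn}[Sum of packages]
  For $A:\Set$ and $C:\Set^+$, let
  \begin{align*}
    \Guard\,A\,C &:= \forall a\,b:A.\,(a=b\to C)\to C\\
    \Client\,A\,C &:= \forall X:\Set.\,(X\to X\to C)\to\\
    &\qquad(A\to(X\to C)\to C)\to C.
  \end{align*}
  For $w:\Guard\,A\,C$, $p:A\to\pkg\,C$ and $k:\Client\,A\,C$, let
  $\psum\,w\,p\,k:=k\,(\Sigma a.\,|p\,a|)\,e\,n$, where
  \begin{align*}
    e\,(a,x)\,(b,y) &:= w\,a\,b\,(\lambda h.\,e_{p\,b}\,(h_*x)\,y)\\
    n\,a\,g &:= n_{p\,a}\,(\lambda x.\,g\,(a,x)).
  \end{align*}
\end{dfn}

In all the lower bounds, \emph{we instantiate $C$ by $\Omega$ on both
sides, with $C_R\,c\,c':=c\to c'$}. A \emph{test pair} consists of types
$A,A':\Set$, a relation $A_R$ such that $\forall a'.\exists
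a.\,A_R\,a\,a'$, and guards $w:\Guard\,A\,\Omega$ and
$w':\Guard\,A'\,\Omega$ such that, for all arguments,
\begin{align}
  (\forall h.\,g\,h)&\to w\,a\,b\,g,\tag{G1}\\
  w'\,a'\,a'\,g'&\to g'\,\refl.\tag{G2}
\end{align}
Given also $B_0:\Set$, $B:A'\to\Set$ and $P:\forall
a'.\,B\,a'\to\Prop$, we define packages and clients by
\begin{align*}
  p^\forall &:= \langle B_0,\ \lambda x\,y.\top,\
     \lambda g.\qq{\forall x.\,g\,x}\rangle\\
  p^\exists\,a' &:= \langle B\,a',\
     \lambda x\,y.\qq{P\,a'\,x\wedge x=y},\\
     &\qquad\lambda g.\qq{\exists x.\,g\,x}\rangle\\
  k^\forall X\,e\,n &:= \qq{(\forall x\,y.\,e\,x\,y)\wedge
     \forall a.\,n\,a\,(\lambda x.\top)}\\
  k^\exists X\,e\,n &:= \ulcorner\exists S:X\to\Prop.\\
     &\qquad(\forall x\,y.\,S\,x\to S\,y\to e\,x\,y)\\
     &\qquad\wedge\forall a'.\,n\,a'\,(\lambda x.\qq{S\,x})\urcorner.
\end{align*}

\begin{lem}\label{lem:test}
  For any test pair, the following hold without axioms:
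  \begin{enumerate}
  \item[(a)] $k^\forall\sim k^\exists$;
  \item[(b)] $\psum\,w\,(\lambda a.p^\forall)\,k^\forall$;
  \item[(c)] if $\psum\,w'\,p^\exists\,k^\exists$, then some $Q$ selects
    from $P$.
  \end{enumerate}
\end{lem}

\begin{proof}
  (a) Take $X_R$, $e\sim e'$ and $n\sim n'$, and assume $k^\forall
  X\,e\,n$. Let $S\,x':=\exists x.\,X_R\,x\,x'$. Since $e$ holds
  everywhere, $e'$ holds on any two elements of $S$. Given $a'$, take
  $a\sim a'$. We have $(\lambda x.\top)\sim(\lambda x'.\qq{S\,x'})$, so
  $n\,a\,(\lambda x.\top)$ implies $n'\,a'\,(\lambda x'.\qq{S\,x'})$.

  (b) The first conjunct follows from (G1). The second reduces to
  $\forall a\,x.\,\mathtt{True}$.

  (c) We are given a predicate $S$ on $\Sigma a'.\,B\,a'$. Let
  $Q\,a'\,x:=S\,(a',x)$. The second conjunct says that $Q$ is total. If
  $Q\,a'\,x$ and $Q\,a'\,y$, then the first conjunct and (G2) give
  $P\,a'\,x\wedge x=y$.
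\end{proof}

To remove $\pkg$ from the type of $\psum$, we use the usual encoding of
existential types:
\begin{align*}
  \Ex\,C := \forall Y:\Set^+.\,\big(&\forall X:\Set.\,(X\to X\to C)\to\\
  &((X\to C)\to C)\to Y\big)\to Y.
\end{align*}
With $\mathtt{mk}$ the constructor of $\pkg\,C$, we get the axiom-free
program
\begin{align*}
  \glue_i :\ &\forall(A:\Set)(C:\Set^+).\,\Guard\,A\,C\to\\
  &(A\to\Ex\,C)\to\Client\,A\,C\to C\\
  \glue_i :=\ &\lambda A\,C\,w\,f\,k.\
  \psum\,w\,(\lambda a.\,f\,a\,(\pkg\,C)\,\mathtt{mk})\,k.
\end{align*}

\begin{thm}[Equivalence with choice]\label{thm:glue}
  Without any axiom, $\RC_{i+1}$ implies $\FT(\glue_i)$, and
  $\FT(\glue_i)$ implies $\RC_i$. Hence the schema of all the
  $\FT(\glue_i)$ is equivalent to $\AC$.
\end{thm}

\begin{proof}
  Assume $\FT(\glue_i)$. Let $A':\Set$ and $B:A'\to\Set$, and let $P$ be
  total. Take $A:=\unit$, $A_R\,a\,a':=\mathtt{True}$ and $B_0:=\unit$.
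  Let both $w$ and $w'$ be $\lambda a\,b\,g.\qq{\forall h.\,g\,h}$. This
  is a test pair.

  We check $w\sim w'$. Take $a_R$, $b_R$ and $g\sim g'$, assume $\forall
  h.\,g\,h$, and let $h':a'=b'$. After case analysis on $a$, $b$, $a_R$,
  $b_R$ and $h'$, the constructor~\eqref{eq:eq} relates $\refl$ to $h'$.
  So $g'\,h'$ follows from $g\,\refl$.

  Let $f\,a$ and $f'\,a'$ be the encodings of $p^\forall$ and
  $p^\exists\,a'$, where $\langle X,e,n\rangle$ is encoded by $\lambda
  Y\,q.\,q\,X\,e\,n$. To prove the proposition $f\,a\sim f'\,a'$, we may
  take $x_0$ with $P\,a'\,x_0$. It then suffices to find a relation
  between the carriers that relates the operations. Take
  $X_R\,x\,x':=(x'=x_0)$. The tests are related because $P\,a'\,x_0$
  holds. The quantifiers are related because $g\sim g'$ gives
  $g\,\star\to g'\,x_0$.

  By Lemma~\ref{lem:test}(a), the free theorem now yields
  $$\psum\,w\,(\lambda a.p^\forall)\,k^\forall\to
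  \psum\,w'\,p^\exists\,k^\exists,$$
  and parts (b) and (c) give a selection from $P$.

  For the other implication, assume $\RC_{i+1}$. Take arbitrary
  relations $A_R$ and $C_R$, and arguments $w\sim w'$, $f\sim f'$ and
  $k\sim k'$. Let $p$ and $p'$ be the two families of packages computed
  by $\glue_i$. A \emph{simulation} between two packages is a relation
  on their carriers that relates their tests and their quantifiers. The
  left and right constructors $\mathtt{mk}$ are related when $Y_R$ is
  ``there exists a simulation''. So $f\sim f'$ shows that, for each
  triple $(a,a',r:A_R\,a\,a')$, there exists a simulation between $p\,a$
  and $p'\,a'$.

  These triples form a type in $\Set$. For each of them, the records
  containing a relation $|p\,a|\to|p'\,a'|\to\Prop$ form a type in
  $\Set^+$. So $\RC_{i+1}$ selects one simulation per triple. Let
  $S_{a,a',r}\,x\,x'$ say that some selected simulation for $(a,a',r)$
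  relates $x$ and $x'$. This relation is pointwise equivalent to the
  selected one, hence is a simulation. Define
  $$X_R\,(a,x)\,(a',x'):=\exists r.\,S_{a,a',r}\,x\,x'.$$
  Since $k\sim k'$, it remains to show that $X_R$ relates the operations
  of the two sums.

  For $n$, take $r:A_R\,a\,a'$ and $g\sim g'$. Then $\lambda
  x.\,g\,(a,x)$ and $\lambda x'.\,g'\,(a',x')$ are related with respect
  to $S_{a,a',r}$, which is a simulation. For $e$, let $r_a$ witness
  $(a,x)\sim(a',x')$ and let $r_b$ witness $(b,y)\sim(b',y')$. Applying
  $w\sim w'$ to $r_a$ and $r_b$, we must show
  $$C_R\,(e_{p\,b}\,(h_*x)\,y)\,(e_{p'\,b'}\,(h'_*x')\,y')$$
  for all $h\sim h'$. We eliminate the proof of $h\sim h'$.
  By~\eqref{eq:eq}, $(b,b',r_b)$ becomes $(a,a',r_a)$ and the transports
  disappear. The goal holds because $S_{a,a',r_a}$ is a simulation.
\end{proof}

By Diaconescu's argument~\cite{Diaconescu75}, applied to the inhabited
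predicates on $\bool$, the single free theorem $\FT(\glue_1)$ therefore
implies excluded middle in the presence of FE, PE and PI.

\section{Applications}

The type of $\glue_i$ contains an equation, and its quantifier over $X$
in $\Ex\,C$ lies to the left of two arrows. We now reach F-types of
rank~2, which by Theorem~\ref{thm:upper} is the least possible rank.

The program will have to build its packages itself. It uses a type
variable $E$, which we later instantiate by $\unit$ with the
\emph{empty} relation. Replacing one copy of $E$ by $\unit$ in a carrier
then leaves the carrier unchanged, while singling out one element in the
associated relation.

For $A:\Set$, let $\Delta(A)$ be the context
\begin{align*}
  &D,K,E:\Set,\quad C:\Set^+,\quad c:C,\\
  &\delta:D\to D\to\bool,\quad \pi:K\to D,\\
  &\theta:K\to D\to D\to E\to C,\\
  &m:C\to(D\to E\to C)\to C,\\
  &o:\forall Y:\Set^+.\,(K\to Y)\to((A\to Y)\to C)\to C,\\
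  &k:\Client\,A\,C.
\end{align*}
Define $T:\bool\to\Set$ by $T\,\true:=\unit$ and $T\,\false:=E$. By
cases on $b$, define
\begin{align*}
  \inn_b&:E\to T\,b,\qquad \at_b:(T\,b\to C)\to C,\\
  \out_b&:T\,b\to(E\to C)\to C\to C
\end{align*}
as follows:
\begin{align*}
  \inn_\true\,z&:=\star & \inn_\false\,z&:=z\\
  \at_\true\,g&:=g\,\star & \at_\false\,g&:=c\\
  \out_\true\,u\,g\,y&:=y & \out_\false\,u\,g\,y&:=g\,u.
\end{align*}
For $\kappa:K$, let $q\,\kappa:\pkg\,C$ have carrier $\Sigma
d:D.\,T\,(\delta\,(\pi\kappa)\,d)$ and the following operations, whose
Boolean subscripts are determined by typing:
\begin{align*}
  e\,(d_1,u_1)\,(d_2,u_2) &:= \out\,u_1\,(\theta\,\kappa\,d_1\,d_2)\\
  &\qquad(\out\,u_2\,(\theta\,\kappa\,d_1\,d_2)\,c)\\
  n\,g &:= m\,(\at\,(\lambda u.\,g\,(\pi\kappa,u)))\\
  &\qquad(\lambda d\,z.\,g\,(d,\inn\,z)).
\end{align*}
Finally, for $w:\Guard\,A\,C$, let
$$\core\,w:=o\,(\pkg\,C)\,q\,(\lambda p.\,\psum\,w\,p\,k)\ :\ C.$$

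\begin{lem}\label{lem:core}
  Assume $\Cl$. Take a test pair, a type $D:\Set$ and a total $P:A'\to
  D\to\Prop$. There exist instances of $\Delta(A)$ and $\Delta(A')$,
  related over $A_R$ and with $C=\Omega$ and $c=\top$, such that
  $\core\,w$ holds on the left, and $\core\,w'$ on the right implies
  that some $Q$ selects from $P$.
\end{lem}

\begin{proof}
  \emph{The instances.} On both sides we take the given $D$, and for $K$
  the type of triples $(a',d,h:P\,a'\,d)$, with projections $\iota:K\to
  A'$ and $\pi:K\to D$. The relations on $D$ and $K$ are equality. On
  both sides $\delta$ decides equality, by (C1), and $E$ is $\unit$,
  with $E_R$ empty. The clients are $k^\forall$ and $k^\exists$. The
  remaining parameters are
  \begin{align*}
    \theta\,\kappa\,d_1\,d_2\,z &:= \top\\
    \theta'\,\kappa\,d_1\,d_2\,z &:=
       \qq{P\,(\iota\kappa)\,d_1\wedge d_1=d_2}\\
    m\,y\,g &:= \qq{y\wedge\forall d\,z.\,g\,d\,z}\\
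    m'\,y\,g &:= \qq{y\vee\exists d\,z.\,g\,d\,z}\\
    o\,Y\,u\,g &:=
       \qq{\exists v.\,(\forall a\,\kappa.\,v\,a=u\,\kappa)\wedge g\,v}\\
    o'\,Y\,u\,g &:=
       \qq{\forall v.\,(\forall\kappa.\,v\,(\iota\kappa)=u\,\kappa)\to g\,v}.
  \end{align*}

  \emph{They are related.} This is clear for $c$, $\delta$ and $\pi$,
  and is Lemma~\ref{lem:test}(a) for the clients. We have
  $\theta\sim\theta'$ because $E_R$ is empty. We have $m\sim m'$ because
  $m\,y\,g$ implies $y$, which implies $y'$, which implies
  $m'\,y'\,g'$.

  For $o\sim o'$, take $Y_R$, $u\sim u'$ and $g\sim g'$. Let $v$ witness
  $o\,Y\,u\,g$, and let $v'$ satisfy
  $\forall\kappa.\,v'\,(\iota\kappa)=u'\,\kappa$. Given $a$ and $a'$,
  totality of $P$ provides $\kappa$ with $\iota\kappa=a'$. Then
  $Y_R\,(u\,\kappa)\,(u'\,\kappa)$ gives $Y_R\,(v\,a)\,(v'\,a')$. Thus
  $v\sim v'$, and $g'\,v'$ follows from $g\,v$. This step needs no
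  choice because $Y_R$ is valued in $\Prop$.

  \emph{The packages.} Form $p^\forall$ and $p^\exists$ with $B_0$ and
  every $B\,a'$ equal to $\Sigma d:D.\,\unit$, reading $P$ on the first
  component. We claim that
  \begin{equation}\label{eq:const}
    q\,\kappa=p^\forall\qquad\text{and}\qquad
    q'\,\kappa=p^\exists\,(\iota\kappa).
  \end{equation}
  Since $E$ is $\unit$, FE gives $T=\lambda b.\unit$, and for all
  arguments we have
  \begin{gather*}
    \out_\true\,u\,g\,y=y,\qquad\out_\false\,u\,g\,y=g\,\star,\\
    \at_\true\,g=g\,u.
  \end{gather*}
  We prove~\eqref{eq:const} for arbitrary $T$, $\inn$, $\out$ and $\at$
  with these properties. This lets us eliminate the equation on $T$,
  after which the carriers are convertible and $\inn\,z=\star$. By PE
  and FE, it remains to compare the operations up to logical
  equivalence.

  As $\delta\,(\pi\kappa)\,(\pi\kappa)=\true$, the left quantifier
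  applied to $g$ is $g\,(\pi\kappa,\star)\wedge\forall
  d\,z.\,g\,(d,\star)$, which is equivalent to $\forall x.\,g\,x$.
  Likewise the right one is equivalent to $\exists x.\,g\,x$. The left
  test is always $\top$. The right test is $\top$ if
  $d_1=d_2=\pi\kappa$, and in that case $P\,(\iota\kappa)\,d_1\wedge
  d_1=d_2$ holds by the definition of $K$. In all other cases the right
  test is this very proposition. This proves~\eqref{eq:const}.

  \emph{The results.} On the left, $v:=\lambda a.p^\forall$ witnesses
  $\core\,w$, by~\eqref{eq:const} and Lemma~\ref{lem:test}(b). On the
  right, \eqref{eq:const} lets us instantiate $\core\,w'$ with
  $v:=p^\exists$. Lemma~\ref{lem:test}(c) gives a selection $Q_0$, and
  we take $Q\,a'\,d:=Q_0\,a'\,(d,\star)$.
\end{proof}

It remains to build guards without mentioning equality in the type.

\begin{thm}[Rank 2]\label{thm:rank2}
  For each level $i$ there are two programs with closed F-types of
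  rank~2, such that over $\Cl$:
  \begin{enumerate}
  \item the first is axiom-free, and its free theorem implies countable
    choice at level $i$;
  \item the second is extensional, and its free theorem implies $\RC_i$.
  \end{enumerate}
\end{thm}

\begin{proof}
  If $A$ is an F-type of rank $0$, all the term variables of $\Delta(A)$
  have F-types of rank at most $1$. So both programs below have types of
  rank~2. By (C2) we need only treat constant families.

  1) Equality on $\nat$ is decidable without axioms. Let $w\,a\,b\,g$ be
  $g\,h$ if the decision procedure returns $h:a=b$, and $c$ otherwise.
  The program is
  $$\lambda\Delta(\nat).\ \core\,w.$$
  For $C=\Omega$ and $c=\top$, two copies of $w$ form a test pair over
  the reflexive relation $\tr{\nat}$: (G1) is immediate and (G2) follows
  from PI. The free theorem, applied to the instances of
  Lemma~\ref{lem:core}, says that the left result implies the right one.
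  This gives a selection from any total $P:\nat\to D\to\Prop$.

  2) Let $N\,C:=\forall Z:\Set.\,((Z\to\emp)\to C)\to C$, which has
  rank~1. For $I:\Set$ and $a,b:I\to\bool$, let $Z_{a,b}:=\Sigma
  j:I.\,\up(a\,j\neq b\,j)$. From $\nu:Z_{a,b}\to\emp$ we get $\forall
  j.\,a\,j=b\,j$ by cases on Booleans, and then $h_\nu:a=b$ by FE. For
  $\gamma:N\,C$, let
  $$w_\gamma\,a\,b\,g:=\gamma\,Z_{a,b}\,(\lambda\nu.\,g\,h_\nu).$$
  The program is
  $$\lambda(I:\Set)\,\Delta(I\to\bool)\,(\gamma:N\,C).\ \core\,w_\gamma.$$
  Take $I:=\emp$ on the left, any $I':\Set$ on the right, and the empty
  relation between them. Take also
  \begin{equation}\label{eq:gamma}
    \gamma\,Z\,g:=\qq{\exists\nu.\,g\,\nu},\qquad
    \gamma'\,Z\,g:=\qq{\forall\nu.\,g\,\nu}.
  \end{equation}
  Then $\gamma\sim\gamma'$: a function $\nu:Z\to\emp$ shows that $Z$ is
  empty, so it is related to every $\nu'$.

  The type $\emp\to\bool$ is inhabited, and its elements are related to
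  all elements of $I'\to\bool$. On the left $Z_{a,b}$ is always empty,
  which gives (G1). On the right $Z_{a',a'}$ is empty, which with PI
  gives (G2). So we have a test pair. As in~1), the free theorem gives a
  selection from any total $P:(I'\to\bool)\to D\to\Prop$.

  Now let $P_0:I'\to D\to\Prop$ be total. If $I'$ is empty there is
  nothing to select. Otherwise $D$ is inhabited. Let $\chi:I'\to
  I'\to\bool$ decide equality, so that $j\mapsto\chi\,j$ is injective.
  By excluded middle,
  $$P\,\alpha\,d:=\forall j.\ \alpha=\chi\,j\to P_0\,j\,d$$
  is total. If $Q$ selects from $P$, then $\lambda j.\,Q\,(\chi\,j)$
  selects from $P_0$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:rank2} together give an exact
answer for extensional programs.

\begin{cor}
  Over $\Cl$, the following schemas are equivalent: $\AC$; the free
  theorems of all extensional programs of closed F-type; and the free
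  theorems of those whose type has rank at most~2.
\end{cor}

\begin{cor}
  Assume that \textsf{ZFC} with infinitely many inaccessible cardinals
  is consistent. Then some axiom-free program with an F-type of rank~2
  has a free theorem that is unprovable, even in $\Cl$.
\end{cor}

\begin{proof}
  The calculus embeds in the Calculus of Inductive
  Constructions~\cite{KL12b}. The latter has a set-theoretic model in
  which $\Prop$ has two elements and products contain all
  functions~\cite{LW11}. Its construction uses an increasing sequence of
  Grothendieck universes containing $\omega$, but not
  choice~\cite{Barras10,Barras12}. In \textsf{ZF} this model satisfies
  $\Cl$.

  We build it inside Cohen's first model~\cite{Jech73}, over a ground
  model with infinitely many inaccessibles. The forcing is countable, so
  the corresponding ranks are still Grothendieck universes. In Cohen's
  model, some countable family of nonempty sets of reals has no choice
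  function. So countable choice fails for $D=\nat\to\bool$, and
  Theorem~\ref{thm:rank2}(1) applies with $i=0$.
\end{proof}

Our last example shows that Theorem~\ref{thm:upper}(2) does not extend
to the types of System~F$_\omega$. Here $N\,C$ is taken at level $i=0$.

\begin{thm}[Type operators]\label{thm:omega}
  $\Cl$ refutes the free theorem of an axiom-free program of type
  $$\forall(E:\Set_0)(C:\Set_1).\ N\,C\to M\,E\,C\to C,$$
  where
  \begin{align*}
    M\,E\,C:=\ &\forall(F:\Set_1\to\Set_1)(U\,V:\Set_1).\\
    &U\to V\to F\,U\to(F\,V\to E)\to C.
  \end{align*}
\end{thm}

\begin{proof}
  For $Q:\Set_0\to\Prop$, let $\mathtt{sub}\,Q:\Set_1$ be the record of
  pairs $(X:\Set_0,\,h:Q\,X)$. Define
  \begin{align*}
    U_0&:=\mathtt{sub}\,(\lambda X.\,\unit=X)\\
    V_0&:=\mathtt{sub}\,(\lambda X.\,\neg\neg(\unit=X))\\
    F_0\,W&:=\forall(G:W\to\Set_0)(x\,y:W).\,G\,x\to G\,y.
  \end{align*}
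  Let $u:U_0$ and $v:V_0$ be the evident elements with first component
  $\unit$. Every $(X,h):U_0$ equals $u$, by elimination of $h$. So
  transport gives $\varphi:F_0\,U_0$.

  Let $Z:=\up(\unit\neq E)$. Any $\nu:Z\to\emp$ proves
  $\neg\neg(\unit=E)$, and so gives $v_\nu:V_0$ with first component
  $E$. Using the first projection $\mathtt{fst}:V_0\to\Set_0$, define
  $$\psi_\nu:=\lambda f.\,f\,\mathtt{fst}\,v\,v_\nu\,\star\ :\
  F_0\,V_0\to E.$$
  The program is
  $$\lambda E\,C\,\gamma\,k.\
  \gamma\,Z\,(\lambda\nu.\,k\,F_0\,U_0\,V_0\,u\,v\,\varphi\,\psi_\nu).$$

  We instantiate its free theorem with $E:=\unit$ on both sides, $E_R$
  empty, and $\gamma\sim\gamma'$ as in~\eqref{eq:gamma}. Let
  $$\Phi(U,V):=(U=V)\wedge\forall x\,y:U.\,x=y.$$
  Let $k$ return $\qq{\Phi(U,V)}$ and let $k'$ return
  $\qq{\neg\Phi(U',V')}$, ignoring their other arguments.

  To prove $k\sim k'$, take related arguments and suppose that both
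  $\Phi(U,V)$ and $\Phi(U',V')$ hold. Eliminating the equations, we may
  assume that $V$ is $U$ and $V'$ is $U'$. Each of $U_R$ and $V_R$
  relates some pair, hence all pairs. So $U_R=V_R$ by PE and FE. The
  arguments of types $F\,U$ and $F'\,U'$ are related by
  $F_R\,U\,U'\,U_R$, hence by $F_R\,U\,U'\,V_R$. The last arguments map
  them to a pair related by $E_R$, which is absurd.

  Since $E$ is $\unit$, some $\nu$ exists, and the free theorem gives
  $\Phi(U_0,V_0)\to\neg\Phi(U_0,V_0)$. But $\Phi(U_0,V_0)$ holds. All
  elements of $U_0$ equal $u$, and the predicates defining $U_0$ and
  $V_0$ are equal by excluded middle, PE and FE.
\end{proof}

\section{Conclusion}

With relations in $\Prop$ and no extra axiom, the restriction on strong
elimination can be dropped for axiom-free programs at F-types of rank~1.
At rank~2, a tactic proving all such free theorems would also prove
countable choice over $\Cl$. With one quantifier over type operators, it
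would contradict $\Cl$.

For extensional programs of F-type, the strength of the abstraction
theorem over $\Cl$ is exactly the axiom of choice. For axiom-free
programs of F-type, we have only placed it between countable choice and
full choice. Its exact strength remains open.

\end{document}
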